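\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\def\x{\mathbf x}\def\X{\mathbf X}\def\w{\mathbf w}\def\p{\mathbf p}
\def\va{\mathbf a}\def\vb{\mathbf b}\def\vd{\mathbf d}\def\z{\mathbf z}
\def\Z{\mathbf Z}\def\J{\mathbf J}\def\G{\boldsymbol\Gamma}\def\vth{\boldsymbol\theta}
\def\A{\mathcal A}\def\B{\mathcal B}\def\E{\mathcal E}\def\R{\mathcal R}
\def\dd{\,\mathrm d}

\begin{document}
\begin{frontmatter}
\title{Positivity of nonlocal closures for stochastic neuron dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability density function (PDF) of a neuron driven by colored noise can be approximated by an equation with memory, obtained from the nonlocal large-eddy-diffusivity (LED) closure. We ask when the solution of this equation is a PDF. First, we prove a nonlocal analogue of Pawula's theorem. A closure of finite order, with continuous kernels and nonzero variance at positive times, preserves positivity for all models if and only if it is of second order and its covariance is that of a modulated telegraph signal. Sine-Wiener noise passes this test at order two and fails it at every order from four on. Second, we consider the LED closure with one stationary source whose correlation function is analytic at nonnegative lags. Here a single neuron forces the same restriction. For the FitzHugh-Nagumo and Hodgkin-Huxley models with standard parameters, unless the correlation is exponential, some narrow initial PDFs develop a negative mass that stays bounded away from zero as the noise amplitude vanishes. In contrast, a linear two-dimensional integrator preserves positivity for an explicit non-exponential correlation.
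\end{abstract}
\end{frontmatter}

\section{Introduction}

The leaky integrate-and-fire (LIF), FitzHugh-Nagumo (FHN), and Hodgkin-Huxley (HH) neurons are small systems of ordinary differential equations \cite{izh}. Synaptic input and the gating of ion channels enter them as random sources with nonzero correlation times. The state of such a neuron is described by a probability density function (PDF). The method of distributions \cite{wang,mgt} replaces sampling with one deterministic equation for this PDF, at the price of a closure approximation.

Maltba, Zhao, and Tartakovsky \cite{mzt} compared several closures for neurons driven by sine-Wiener (SW) noise. They restricted their data-driven closure to second order because, by Pawula's theorem \cite{pawula}, longer truncations of the Kramers-Moyal expansion can produce negative densities. That theorem does not cover equations with memory. In particular, it says nothing about the nonlocal large-eddy-diffusivity (LED) closure, from which the local and semi-local closures of \cite{mzt} are derived. We ask when this closure, or any of its higher-order refinements, returns a PDF.

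The nonlocal LED closure is Bourret's approximation, the first term of Terwiel's expansion \cite{terwiel}. It is exact for telegraph noise \cite{bfp}. Recently, Bianucci and Mannella \cite{bm1,bm2} identified the coefficients of the expansion with Boolean cumulants \cite{sw} and proved that telegraph noise is the only renewal step noise for which the second-order closure is exact. Positivity is a weaker requirement than exactness. It has long been known that truncations can violate it \cite{kraichnan,ht}, as does the telegrapher's equation in several dimensions \cite{kb}. On the other hand, there are positivity conditions for generalized telegrapher's equations \cite{hs}, and in one dimension without drift every completely monotone covariance is admissible \cite[Section 4]{pruss}. We are not aware of a necessary and sufficient condition for general drifts, or for a given nonlinear neuron.

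We give both. Theorem~\ref{thm:all} classifies the finite-order nonlocal closures that preserve positivity for all models. It assumes continuous kernels and nonzero variance, but allows nonstationary and vector-valued noise. Theorems~\ref{thm:short} and~\ref{thm:fhn} treat one model at a time, for the LED closure with weak stationary noise. They show that, among analytic correlation functions, only the exponential is admissible for the HH and FHN neurons. Their proofs rest on an exact representation of the closure by a signed measure on three-valued inputs. Theorem~\ref{thm:int} shows that this conclusion does not extend to all two-dimensional models.

Section~\ref{sec:pdf} defines the closures and states the classification. Section~\ref{sec:weak} develops the signed representation. Section~\ref{sec:app} applies both to neuron models, and Section~\ref{sec:con} collects the conclusions. The longer proofs are in the appendices.

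\section{Method of Distributions}\label{sec:pdf}

A \emph{model} is a system
\begin{equation}\label{rode}
\dot\x=\va(\x)+\sum_{i=1}^M\xi_i(t)\,\vb_i(\x),\qquad 0<t\le T,
\end{equation}
with smooth vector fields on an open subset of $\mathbb R^N$. We assume that trajectories starting in a compact set, with uniformly bounded inputs, remain in a compact set for finite times. The noise $\boldsymbol\xi$ has zero mean and is independent of the initial state. Initial PDFs $f_0$ are smooth and compactly supported. Let $\boldsymbol\Phi_t$ be the flow of $\va$, and put
\[
\A f\triangleq-\nabla\cdot(\va f),\qquad \B_if\triangleq-\nabla\cdot(\vb_if).
\]
The operator $S_t=e^{t\A}$ transports densities by $\boldsymbol\Phi_t$ and preserves the $L^1$ norm.

\subsection{Nonlocal closures}

A \emph{nonlocal closure of order $n$} is an equation
\begin{multline}\label{closure}
\partial_tf=\A f+\sum_{k=2}^n\sum_{i_1,\dots,i_k}\int_{0<t_1<\dots<t_{k-1}<t}\kappa_k^{i_1\dots i_k}(t_1,\dots,t_{k-1},t)\\
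\times\B_{i_k}S_{t-t_{k-1}}\B_{i_{k-1}}\cdots S_{t_2-t_1}\B_{i_1}f(t_1)\dd t_1\cdots\mathrm dt_{k-1}.
\end{multline}
The real tensors $\kappa_k$ are continuous on $0\le t_1\le\dots\le t_k\le T$ and do not depend on the model. In Terwiel's expansion they are the Boolean cumulants of the noise, but we allow any choice. The nonlocal LED closure of \cite[Section 2.2]{mzt} is the case $n=2$ with $\kappa_2^{ij}(s,t)=\langle\xi_i(s)\xi_j(t)\rangle$.

A \emph{smooth solution} is supported in a fixed compact set, has spatial derivatives of all orders that are continuous in $(\X,t)$, and satisfies \eqref{closure} integrated in time. For linear $\va$ and constant $\vb_i$, we also admit weakly continuous families of probability measures that satisfy \eqref{closure} after a Fourier transform.

\subsection{A nonlocal Pawula theorem}

Let $\Lambda$ be continuous and nondecreasing on $(0,T]$. The associated \emph{telegraph signal} $\zeta(t)\in\{-1,1\}$ changes sign at the points of a Poisson process with intensity $\mathrm d\Lambda$, and $\zeta(T)$ is an independent fair sign. Our test models are \emph{chains} of leaky integrators,
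\begin{equation}\label{chain}
\dot x_{i,1}=-\mu x_{i,1}+\xi_i,\qquad \dot x_{i,j+1}=-\mu x_{i,j+1}+x_{i,j},\qquad i\le M,\quad j<L,
\end{equation}
with a fixed leak $\mu>0$ and arbitrary length $L$.

\begin{thm}\label{thm:all}
Consider a nonlocal closure of finite order with $\operatorname{tr}\kappa_2(t,t)>0$ for $0<t\le T$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every chain \eqref{chain} and every initial PDF, \eqref{closure} has a solution consisting of probability measures.
\item[(ii)] For every model and every initial PDF, \eqref{closure} has a unique smooth solution, and this solution is a PDF at all times.
\item[(iii)] All $\kappa_k$ with $k\ge3$ vanish, and
\begin{equation}\label{markov}
\kappa_2(s,t)=e^{-2[\Lambda(t)-\Lambda(s)]}\,\vd(s)\otimes\vd(t),\qquad 0<s\le t\le T,
\end{equation}
for a bounded continuous $\vd:(0,T]\to\mathbb R^M$ and a continuous nondecreasing $\Lambda$.
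\end{enumerate}
In this case the solution is the exact PDF of \eqref{rode} driven by $\vd(t)\zeta(t)$.
\end{thm}

The proof is in \ref{app:all}. Sufficiency follows the classical computation of \cite{bfp}. The main content is that (i) implies (iii). For scalar noise, \eqref{markov} is Doob's condition for a Gaussian process to be Markov \cite{doob}, although the noise here need not be Gaussian or Markov.

\begin{remark}
Steps 2 and 3 of the proof apply to the true expectation of any zero-mean noise with continuous moments of all orders and nonzero variance at positive times. Hence Terwiel's expansion of such a noise terminates, at any order, only if the noise has the finite-dimensional distributions of $\vd(t)\zeta(t)$. This removes the renewal assumption from the termination criteria of \cite{bm1,bm2}.
\end{remark}

\section{Weak Stationary Noise}\label{sec:weak}

Theorem~\ref{thm:all} leaves open whether a particular neuron tolerates other covariances. We now fix a model with one source, write $\vb=\vb_1$ and $\B=\B_1$, and study
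\begin{equation}\label{led}
\partial_tf=\A f+\sigma^2\int_0^tR(t-s)\,\B S_{t-s}\B f(s)\dd s.
\end{equation}
The correlation function $R$ is smooth on $[0,\infty)$ and $R(0)=1$. Derivatives at zero are one-sided, and \emph{analytic} means real analytic on $[0,\infty)$. Thus finite sums of exponentials, damped oscillations, $e^{-u^2}$, and $(1+u)^{-1}$ are all analytic.

\subsection{Signed path expansion}

Put $\gamma\triangleq-R'(0)\ge0$, and define the memory function $K$ of $R$ \cite{mori} by
\begin{equation}\label{K}
R'+\gamma R+K*R=0,\qquad\text{equivalently}\qquad K+K*R'=-R''-\gamma R',
\end{equation}
where $*$ is convolution on $[0,\infty)$. This Volterra equation has a unique smooth solution. If $R$ is analytic, then so is $K$, since the Neumann series converges on a convex complex neighborhood of each interval $[0,t]$. Moreover, $K=0$ on $[0,t]$ if and only if $R(u)=e^{-\gamma u}$ there.

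A \emph{word} is a sequence $(c_0,\dots,c_l)$ in $\{-1,0,1\}$ whose neighboring letters differ and whose first and last letters are nonzero. Together with switching times $0=s_0<s_1<\dots<s_l<s_{l+1}=t$, it defines a \emph{path} $c(s)$, equal to $c_j$ on $(s_j,s_{j+1})$. We call a segment with $c_j=0$ a \emph{pause}, and a switch between $1$ and $-1$ a \emph{flip}. Let $\mathbb Q_t$ be the signed measure on paths whose density in the switching times, or \emph{weight}, is
\begin{equation}\label{weight}
\frac{e^{-\gamma t/2}}2\Big(\frac\gamma2\Big)^{\#\text{flips}}\prod_{j:\,c_j=0}\Big[-\frac{c_{j-1}c_{j+1}}2\,\tilde K(s_{j+1}-s_j)\Big],\qquad \tilde K(u)\triangleq e^{\gamma u/2}K(u).
\end{equation}
There are at most $2^{l+1}$ words with $l$ switches. Their total variation is therefore at most $C^l/l!$, and $\mathbb Q_t$ is finite.

\begin{lem}\label{lem:path}
Equation \eqref{led} has a unique smooth solution, namely $f(t)=\int\Pi^c(t)\,\mathbb Q_t(\mathrm dc)$. Here $\Pi^c(t)$ is $f_0$ transported by the flow of $\dot\x=\va+\sigma c(s)\vb$.
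\end{lem}

\begin{proof}
Let $g(t)=\sigma\int_0^tR(t-s)S_{t-s}\B f(s)\dd s$. By \eqref{K}, $g$ solves
\[
\partial_tg=\A g+\sigma\B f-\gamma g-\int_0^tK(t-s)S_{t-s}g(s)\dd s,\qquad g(0)=0,
\]
and by Gronwall's inequality in $L^1$ it is the only solution. Equation \eqref{led} reads $\partial_tf=\A f+\sigma\B g$. It is thus equivalent to the following system for $f_\pm=(f\pm g)/2$, with $f_\pm(0)=f_0/2$:
\[
\partial_tf_\pm=\Big(\A\pm\sigma\B-\frac\gamma2\Big)f_\pm+\frac\gamma2f_\mp-\frac12\int_0^tK(t-s)S_{t-s}(f_\pm-f_\mp)(s)\dd s.
\]
The last two terms are bounded in $L^1$, so Duhamel iteration gives uniqueness. The first of them inserts a flip and the second a pause, with the weights \eqref{weight}. The series converges with all spatial derivatives, because the supports and derivatives of $\Pi^c$ are bounded uniformly in $|c|\le1$.
\end{proof}

A pause has opposite weights according to whether the input resumes or reverses its previous value. Positivity therefore requires the model to mix negatively weighted paths with positively weighted ones.

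\subsection{Loss of positivity}

We say that \eqref{led} \emph{fails at time $t$} if there are $\delta_0,\sigma_0>0$ such that, for every $0<\sigma<\sigma_0$, some initial PDF yields
\[
\int\max\{-f(\X;t),0\}\dd\X\ge\delta_0 .
\]
Fix a state $\x_0$, and define
\begin{gather}
\w(s)\triangleq D\boldsymbol\Phi_s(\x_0)^{-1}\vb(\boldsymbol\Phi_s(\x_0)),\qquad \G(s)\triangleq\int_0^s\w(r)\dd r,\notag\\
\Z(c)\triangleq\int_0^tc(s)\w(s)\dd s=c_l\G(t)+\sum_{j=1}^l(c_{j-1}-c_j)\G(s_j).\label{Z}
\end{gather}
Let $\nu_t$ be the image of $\mathbb Q_t$ under $\Z$.

\begin{lem}\label{lem:lin}
If $\nu_t$, or a linear image of it, is not a nonnegative measure, then \eqref{led} fails at time $t$.
\end{lem}

\begin{proof}
Take $f_0$ supported within distance $\sigma^2$ of $\x_0$. Uniformly in $c$ and in the initial state, the trajectory with input $\sigma c$ ends at
\[
\boldsymbol\Phi_t(\x_0)+\sigma D\boldsymbol\Phi_t(\x_0)\Z(c)+O(\sigma^2).
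\]
The measure $\mathbb Q_t$ does not depend on $\sigma$. By Lemma~\ref{lem:path} and dominated convergence, an affine rescaling of $f(t)$ converges to $\nu_t$ against bounded continuous functions. It remains to test against a continuous $0\le\varphi\le1$ with $\int\varphi\dd\nu_t<0$.
\end{proof}

The vectors $\w(0)$, $\w'(0)$, and $\w''(0)$ are the values at $\x_0$ of $\vb$ and of the Lie brackets $[\va,\vb]$ and $[\va,[\va,\vb]]$. They govern the behavior at short times.

\begin{thm}\label{thm:short}
The closure \eqref{led} fails at every sufficiently small $t>0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $R$ is analytic and not of the form $e^{-\gamma u}$, and $\vb$, $[\va,\vb]$, $[\va,[\va,\vb]]$ are linearly independent at some point.
\item[(b)] $R''(0)>R'(0)^2$, and $\vb$, $[\va,\vb]$ are linearly independent at some point.
\end{enumerate}
\end{thm}

The proof is in \ref{app:one}. The inequality in (b) holds for every nontrivial convex combination of exponentials, that is, for a source composed of independent exponentially correlated currents with different time constants.

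\begin{remark}
Analyticity is not needed for the chain \eqref{chain} with $M=1$ and $L=3$. There $\w(s)=e^{\mu s}(1,-s,s^2/2)^\top$, and Lemma~\ref{lem:cheb} below shows that \eqref{led} fails at time $t$ whenever $R$ is not exponential on $[0,t]$.
\end{remark}

\section{Neuron Models}\label{sec:app}

SW noise, $\xi(t)=\sigma\sin(\sqrt{2/\tau}\,W_t)$ with $W_t$ a standard Wiener process, has covariance
\[
\kappa_2(s,t)=\tfrac12\sigma^2e^{-(t-s)/\tau}\big(1-e^{-4s/\tau}\big),\qquad s\le t.
\]
This has the form \eqref{markov}, with
\begin{equation}\label{twin}
d(t)=\sigma\sqrt{\tfrac12\big(1-e^{-4t/\tau}\big)},\qquad \Lambda(t)=\tfrac14\ln\sinh(2t/\tau).
\end{equation}
By Theorem~\ref{thm:all}, the nonlocal LED equation with one SW source has a unique smooth solution, which is a PDF, for every model and all $\sigma$ and $\tau$. It is the exact PDF for an input $\pm d(t)$ that switches at the rate $\coth(2t/\tau)/(2\tau)$.

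Refining the closure destroys this property. The fourth Boolean cumulant of SW noise at equal times is $\operatorname{Var}\xi(t)^2>0$. Hence every truncation of order $n\ge4$ loses positivity for some chain. So does the LED closure with two independent SW sources ($M=2$), because its covariance has rank two.

\subsection{Stochastic NS-LIF model}

The non-spiking LIF neuron of \cite{mzt} is $\dot x=\sigma^2/(2x)-\mu x+\xi$ on $x>0$. A constant input $v$ gives it the globally attracting equilibrium
\[
x^*(v)=\big(v+\sqrt{v^2+2\mu\sigma^2}\big)/(2\mu).
\]
Suppose that $f_0$ is supported below $x^*(\sigma/\sqrt2)$. By \eqref{twin} and comparison, the nonlocal LED closure assigns no probability to higher voltages at any time. The true voltage exceeds any level below $x^*(\sigma)$ with positive probability at large times, since SW noise can stay near $\sigma$ for any finite duration. Thus the closure yields a PDF, but removes the upper part of the voltage range.

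\subsection{Stochastic FHN model}

The FHN neuron with channel noise is
\begin{equation}\label{fhn}
\dot x_1=x_1-x_1^3/3-x_2+I,\qquad \dot x_2=\epsilon(x_1+\alpha-\beta x_2)+\xi,\qquad\epsilon>0.
\end{equation}
Its phase space is too small for Theorem~\ref{thm:short}(a). However, its subthreshold oscillation focuses negatively weighted paths onto a curve after half a period.

\begin{thm}\label{thm:fhn}
Suppose that \eqref{fhn} with $\xi=0$ has an equilibrium $\x^*$ with $x_1^*\ne0$ and eigenvalues $-\mu\pm i\omega$, where $\mu\ne0$ and $\omega>0$. Let $R$ be analytic. If $R(u)=e^{-\gamma u}$, then \eqref{led} preserves positivity for all $\sigma$ and $t$. Otherwise it fails at times arbitrarily close to $\pi/\omega$.
\end{thm}

The proof is in \ref{app:fhn}. The parameters used in \cite{mzt} are $I=0.265$, $\epsilon=0.08$, $\alpha=0.7$, and $\beta=0.75$. They give $x_1^*\approx-1.001$, $\mu\approx0.031$, and $\omega\approx0.281$, so the theorem applies with $\pi/\omega\approx11.2$.

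\subsection{Stochastic HH model}

Let the noise enter the voltage equation of the HH neuron additively. The gating variables obey $\dot y_i=(y_{i,\infty}(V)-y_i)/\tau_i(V)$. At rest, with Jacobian $\J$, the three vectors in Theorem~\ref{thm:short}(a) are $\vb$, $-\J\vb$, and $\J^2\vb$. Modulo $\vb$, the last two span the same space as $(y_{i,\infty}'/\tau_i)_i$ and $(y_{i,\infty}'/\tau_i^2)_i$. They are independent whenever two gates with nonzero slopes have different time constants, as sodium and potassium activation do in the standard model. Hence, among analytic $R$, the exponentials preserve positivity and all others fail at every sufficiently short time.

\subsection{A linear integrator}

Theorem~\ref{thm:fhn} concerns a resonator, in the terminology of \cite{izh}. An integrator can behave differently.

\begin{thm}\label{thm:int}
Consider $\dot x_1=-\mu x_1+\xi$, $\dot x_2=x_1$ with $\mu>0$, and let
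\[
R(u)=\tfrac54e^{-11u}-\tfrac14e^{-7u}.
\]
Then \eqref{led} preserves positivity for all $\sigma$ and $t$.
\end{thm}

The proof is in \ref{app:int}. This $R$ is a correlation function, since its spectrum at frequency $\lambda$ is proportional to $55/(121+\lambda^2)-7/(49+\lambda^2)>0$. The fields $\vb$ and $[\va,\vb]$ are independent here, so the three vectors in Theorem~\ref{thm:short}(a) cannot be replaced by two.

\section{Conclusions}\label{sec:con}

Under the assumptions of Theorem~\ref{thm:all}, a finite-order nonlocal closure is positive for all models only when it is the exact equation for a modulated telegraph signal. The nonlocal LED closure of \cite{mzt} is positive for this reason, which is a property of the SW covariance and does not depend on $\sigma\tau$ being small. For the FHN and HH neurons considered above, any analytic non-exponential stationary correlation produces negative probabilities, however weak the noise.

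The initial PDFs that exhibit this failure are narrow compared with the noise amplitude. We have not estimated the negative mass $\delta_0$ or the threshold $\sigma_0$, and both may be small. The local, semi-local, and data-driven closures are not of the form \eqref{closure} and are not covered by these results.

\appendix

\section{Proof of the Classification}\label{app:all}

Clearly (ii) implies (i) in Theorem~\ref{thm:all}. We show that (i) implies (iii) and that (iii) implies (ii).

\subsection{Necessity}

\emph{Step 1: a positive functional.} Set $\kappa_1=0$ and $\kappa_k=0$ for $k>n$. For $t_1\le\dots\le t_r$, define
\begin{equation}\label{boole}
m_r(t_1,\dots,t_r)\triangleq\sum_{j\ge1}\ \sum_{k_1+\dots+k_j=r}\kappa_{k_1}\otimes\dots\otimes\kappa_{k_j},
\end{equation}
where the factors are evaluated on consecutive blocks of times. Then $|m_r|\le C^r$. Square brackets after a tensor denote contraction with vectors.

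Consider a chain, with $\va=\J\x$. For $\p\in\mathbb R^N$, put
\[
h_i(t)=\p\cdot e^{(T-t)\J}\vb_i,\qquad \phi(t)=\int\exp\big(i\p\cdot e^{(T-t)\J}\X\big)f(\mathrm d\X;t).
\]
Equation \eqref{closure} becomes the Volterra equation
\[
\phi(t)=\phi(0)+\sum_ki^k\int_{0<t_1<\dots<t_k<t}\kappa_k[\mathbf h(t_1),\dots,\mathbf h(t_k)]\,\phi(t_1)\dd t_1\cdots\mathrm dt_k.
\]
With $\Delta_r=\{0<t_1<\dots<t_r<T\}$, iteration gives
\[
\phi(T)=\phi(0)\Big(1+\sum_{r\ge1}i^r\int_{\Delta_r}m_r[\mathbf h(t_1),\dots,\mathbf h(t_r)]\Big).
\]
The series is entire in $\p$. Let $f_0$ converge to the point mass at zero. By (i) and L\'evy's continuity theorem, the series is a characteristic function.

Introduce commuting symbols $\xi(\mathbf h)$, linear in $\mathbf h$. Define a linear functional by $\E1=1$ and
\[
\E\big(\xi(\mathbf h_1)\cdots\xi(\mathbf h_r)\big)\triangleq\sum_{\pi}\int_{\Delta_r}m_r[\mathbf h_{\pi(1)}(t_1),\dots,\mathbf h_{\pi(r)}(t_r)],
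\]
where $\pi$ runs over permutations. If the components of the $\mathbf h_j$ are polynomials times $e^{\mu t}$, these numbers are joint moments of the probability measure just obtained, for large enough $L$. Thus $\E P^2\ge0$ for every real polynomial $P$ in such symbols. By density, the same holds for all $\mathbf h_j\in L^1$.

Now let each $\mathbf h_j$ be a coordinate vector times $\delta^{-1}1_{[t-\delta,t]}$, with $t$ depending on $j$, and let $\delta\to0$. Since $m_r$ is continuous, we obtain a positive functional $\E$ on polynomials in commuting symbols $\xi_i(t)$, $0<t\le T$.

Let $y_j=\vth_j\cdot\boldsymbol\xi(t_j)$, where $t_1\le\dots\le t_k$ and $\vth_j=\vth_l$ whenever $t_j=t_l$. Then $\E(y_1\cdots y_k)=m_k[\vth_1,\dots,\vth_k]$. With $QP\triangleq P-\E P$, the inversion of \eqref{boole} is Terwiel's formula
\begin{equation}\label{terw}
\kappa_k(t_1,\dots,t_k)[\vth_1,\dots,\vth_k]=\E\big(y_kQy_{k-1}Q\cdots Qy_1\big),
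\end{equation}
in which each $Q$ acts on everything to its right. Indeed, inserting the identity $Q+\E$ between the factors of $\E(y_k\cdots y_1)$ shows that the right sides also satisfy \eqref{boole}.

By the Cauchy-Schwarz inequality, the polynomials with $\E P^2=0$ form an ideal on which $\E$ vanishes. We work in the quotient algebra, with inner product $(P_1,P_2)=\E(P_1P_2)$.

\emph{Step 2: one time.} Let $y=\vth\cdot\boldsymbol\xi(t)$, so that $\E y=0$. The operator $\R=QyQ$ is symmetric. By \eqref{terw},
\[
\|\R^ny\|^2=\kappa_{2n+2}(t,\dots,t)[\vth,\dots,\vth]=0.
\]
The identity $\|\R^{l-1}y\|^2=(\R^{l-2}y,\R^ly)$ then gives $\R y=0$, that is, $y^2=\E y^2$. By polarization, $\xi_i(t)\xi_j(t)=\Sigma_{ij}(t)$, where $\Sigma(t)$ is the symmetric part of $\kappa_2(t,t)$.

Commutativity gives $\Sigma_{ij}\Sigma_{kl}=\Sigma_{il}\Sigma_{kj}$. Since the trace is positive, $\Sigma=\vd\otimes\vd$, where $\vd$ is bounded and nonzero and can be chosen continuous on $(0,T]$. Put $\zeta_t=\vd(t)\cdot\boldsymbol\xi(t)/|\vd(t)|^2$. Then $\zeta_t^2=1$ and $\boldsymbol\xi(t)\zeta_t=\vd(t)$, so that
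\begin{equation}\label{rank1}
\boldsymbol\xi(t)=\vd(t)\zeta_t .
\end{equation}

\emph{Step 3: several times.} Let $\R_t=Q\zeta_tQ$. From $\zeta_t^2=1$ and $\E\zeta_t=0$ we get
\begin{equation}\label{proj}
\R_t\zeta_t=0,\qquad \R_t^2P=QP-(\zeta_t,P)\zeta_t,\qquad\text{and hence}\qquad\R_t^3=\R_t.
\end{equation}
For $k\ge3$ and $t_1\le\dots\le t_k$, it follows that
\begin{equation}\label{vanish}
(\zeta_{t_k},\R_{t_{k-1}}\cdots\R_{t_2}\zeta_{t_1})=0.
\end{equation}
Indeed, replacing $\R_{t_2}$ by $\R_{t_2}^{2n+1}$ leaves this number unchanged and, by \eqref{terw}, turns it into a contraction of $\kappa_{k+2n}=0$. Equations \eqref{terw}, \eqref{rank1}, and \eqref{vanish} show that $\kappa_k=0$ at distinct times, and so everywhere.

Let $\rho(s,t)=(\zeta_s,\zeta_t)$. Apply \eqref{vanish} to the times $r\le s\le s\le t$ and use \eqref{proj}. The result is $\rho(r,t)=\rho(r,s)\rho(s,t)$. The function $\rho$ is continuous, equals one on the diagonal, and satisfies $|\rho|\le1$. Subdividing $[s,t]$ shows that $\rho(s,t)>0$. Thus \eqref{markov} holds with $\Lambda(t)=\frac12\ln\rho(t,T)$. \qed

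\subsection{Sufficiency}

Assume (iii). Put $\B(t)=\sum_id_i(t)\B_i$ and $\rho(s,t)=e^{-2[\Lambda(t)-\Lambda(s)]}$. Let $\Pi(t)$ be $f_0$ transported by \eqref{rode} with input $\vd\zeta$. Then
\[
\Pi(t)=S_tf_0+\int_0^t\zeta(s)S_{t-s}\B(s)\Pi(s)\dd s.
\]
The product $\zeta(t)\zeta(s)$ has mean $\rho(s,t)$ and is independent of the signal up to time $s$. Therefore $f=\langle\Pi\rangle$ and $g=\langle\zeta\Pi\rangle$ satisfy
\begin{equation}\label{fg}
\partial_tf=\A f+\B(t)g,\qquad g(t)=\int_0^t\rho(s,t)S_{t-s}\B(s)f(s)\dd s,
\end{equation}
which is \eqref{closure}. The PDF $f$ is a smooth solution because the input is bounded.

For uniqueness, take a smooth solution with zero initial data and define $g$ by \eqref{fg}. The functions $f_\pm=(f\pm g)/2$ satisfy
\[
\mathrm df_\pm=(\A\pm\B(t))f_\pm\dd t+(f_\mp-f_\pm)\dd\Lambda .
\]
Duhamel's formula for $e^\Lambda f_\pm$ and Gronwall's inequality show that $\|f_+\|_1+\|f_-\|_1$ is nonincreasing on $(0,T]$. It tends to zero as $t\to0$, so $f=0$. \qed

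\section{Proofs for Individual Models}\label{app:one}

\subsection{Three dimensions}

In three dimensions, a path with two switches can be recovered from its endpoint. The argument is the usual zero count for Chebyshev systems \cite{ks}.

\begin{lem}\label{lem:cheb}
Let $\w:[0,t]\to\mathbb R^3$ be smooth. Suppose that $\p\cdot\w$ has at most two zeros, counted with multiplicity, for every $\p\ne0$. If $\nu_t\ge0$, then $K=0$ on $[0,t]$.
\end{lem}

\begin{proof}
The values of $\w$ at any three distinct times are independent. By \eqref{Z}, $\Z$ is a submersion for each word with $l\ge3$. These words therefore contribute an absolutely continuous measure.

Let $c\ne\tilde c$ be paths with at most two switches. We claim that $\tilde c-c$ has one sign on some nondegenerate interval and the opposite sign elsewhere, zero values being allowed. Up to symmetry there are three cases.
\begin{itemize}
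\item If $\tilde c$ has no pause, then $\tilde c-c$ has the sign of $\tilde c$.
\item If $\tilde c$ has the word $(1,0,1)$, then $\tilde c-c\le0$ on $\{c=1\}$ and $\tilde c-c\ge0$ elsewhere. This set or its complement is an interval.
\item Suppose both words are $\pm(1,0,-1)$. For opposite words, $\tilde c-c$ is monotone. For equal words it is, up to sign, $(1_{[0,\tilde s_1]}-1_{[0,s_1]})+(1_{[0,\tilde s_2]}-1_{[0,s_2]})$. If these two terms have opposite signs, they are supported on disjoint intervals.
\end{itemize}
This proves the claim. Choose $\p\ne0$ so that $\p\cdot\w$ vanishes at both ends of the interval. These are its only zeros and they are simple, so $\int(\tilde c-c)\,\p\cdot\w\ne0$. Hence $\Z$ is injective on the set of all paths with at most two switches.

If $K\not\equiv0$, one of the words $(1,0,\pm1)$ has negative weight on a closed disk of switching times. The image of this disk has zero volume and is not reached by any other path with at most two switches. Its $\nu_t$-measure is negative.
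\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(a)]
Project linearly onto $\mathbb R^3$ so that $\w(0)$, $\w'(0)$, $\w''(0)$ remain independent. If $\p\cdot\w$ had three zeros in $[0,t]$, Rolle's theorem would make $\p$ orthogonal to $\w(r_0)$, $\w'(r_1)$, $\w''(r_2)$ for some $r_j\in[0,t]$. For small $t$ this forces $\p=0$. Since $K$ is analytic and not identically zero, Lemmas~\ref{lem:cheb} and~\ref{lem:lin} apply.
\end{proof}

\subsection{Two dimensions}

In the plane, paths with two switches have a density, and we must compare singularities. In the next two lemmas, $\w:[0,t]\to\mathbb R^2$ is smooth and $\det(\w,\w')$ never vanishes.

\begin{lem}\label{lem:L2}
The total contribution to $\nu_t$ of the words with at least three switches has a density in $L^2(\mathbb R^2)$.
\end{lem}

\begin{proof}
For a unit vector $\mathbf e$, put $h=\mathbf e\cdot\w$ and $\Omega(r,r')=\int_r^{r'}|h|^{-2/3}$. All constants below are independent of $\mathbf e$. The sum $|h|+|h'|$ is bounded below. Hence $[0,t]$ splits into boundedly many intervals of two types: either $|h|$ is bounded below, or $|h'|$ is bounded below and $h$ does not change sign. In particular, $\Omega(0,t)\le C$. We claim that
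\begin{equation}\label{osc}
H\triangleq\Big|\int_r^{r'}e^{i\lambda\mathbf e\cdot\G(s)}\dd s\Big|\le C\lambda^{-2/5}\,\Omega(r,r')^{3/5},\qquad\lambda\ge1.
\end{equation}

It suffices to prove this within one interval. On an interval of the first type, integration by parts gives $H\le\min\{r'-r,C/\lambda\}$, which implies \eqref{osc}. On one of the second type, assume by symmetry that $|h|$ increases, and let $H>0$. Van der Corput's lemma \cite{stein} states that $|\int e^{i\psi}|\le3/\min|\psi'|$ if $\psi'$ is monotone and nonzero. Applying it on $[r+H/2,r']$ gives
\[
H\le \frac H2+\frac3{\lambda|h(r+H/2)|}.
\]
Thus $|h|\le6/(\lambda H)$ on $[r,r+H/2]$, and $\Omega(r,r')\ge(H/2)(\lambda H/6)^{2/3}$. This proves \eqref{osc}. By another integration by parts, an extra factor $e^{i\eta s}$ in the integrand multiplies the bound by at most $1+t|\eta|$.

On $[0,t]$, write $\tilde K(u)=\int e^{i\eta u}\Psi(\eta)\dd\eta$ with a Schwartz function $\Psi$. Consider a word with $l$ switches. By \eqref{weight} and \eqref{Z}, the Fourier transform of its contribution is a superposition of iterated integrals
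\[
\int_{0<s_1<\dots<s_l<t}\mathrm dG_1(s_1)\cdots\mathrm dG_l(s_l),\qquad G_j'(s)=e^{i\eta_js+i(c_{j-1}-c_j)\p\cdot\G(s)}.
\]
Here $\eta_j=0$ at a flip, and the two ends of each pause carry $-\eta$ and $\eta$, integrated against $\Psi$.

Use $\Omega(0,s)$ as the time variable. For $|\p|\ge1$, the H\"older seminorm of exponent $3/5$ satisfies $[G_j]\le C(1+|\eta_j|)|\p|^{-2/5}$ by \eqref{osc}. Since $3/5>1/2$, Young's inequality \cite{young} gives
\[
\Big\|\int_0^{\,\cdot}F\dd G\Big\|_{C^{3/5}}\le C\,\|F\|_{C^{3/5}}\,[G]
\]
on intervals of bounded length. Apply it $l$ times and use $\int(1+|\eta|)^2|\Psi|<\infty$. The Fourier transform for the word is then at most $(C|\p|^{-2/5})^l$.

Summing over the at most $2^{l+1}$ words, and over $l\ge3$, gives $O(|\p|^{-6/5})$ for large $|\p|$. The transform is also bounded, because $\mathbb Q_t$ is finite. Plancherel's theorem completes the proof.
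\end{proof}

For each of the six words with two switches, extend $\Z$ and the weight to the closed triangle $0\le s_1\le s_2\le t$. A point of one of these triangles is \emph{critical} if $\det D\Z=0$, that is, if $\w(s_1)\parallel\w(s_2)$. The angle of $\w$ has nonzero derivative, so the critical points lie on finitely many smooth curves.

\begin{lem}\label{lem:fold}
Let $\z_0$ be the value of $\Z$ at a critical point with $s_1>0$ and $s_2<t$. Suppose that every critical point with value $\z_0$, in any of the six triangles, has negative weight. Then $\nu_t$ is not nonnegative.
\end{lem}

\begin{proof}
The points with nonnegative weight form a compact set containing no critical preimage of $\z_0$. By the inverse function theorem, their contribution has bounded density in a small disk about $\z_0$.

Fix a short piece of the critical curve through the given point, on which the weight is negative and $\Z$ lies inside that disk. Let $U_\delta$ be its closed $\delta$-neighborhood in the triangle. The area of $U_\delta$ is comparable to $\delta$, and $\det D\Z=O(\delta)$ there. So $\Z(U_\delta)$ has area $O(\delta^2)$.

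Let $E_\delta$ be $\Z(U_\delta)$ with the endpoints of all paths having at most one switch removed. The removed set has zero area. It carries no mass from two-switch paths, because their critical set has zero area. If $F\in L^2$ is the density from Lemma~\ref{lem:L2}, then
\[
\nu_t(E_\delta)\le-C^{-1}\delta+C\delta^2+C\delta\,\|F\|_{L^2(E_\delta)} .
\]
The last norm tends to zero with $\delta$, so the right side is eventually negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(b)]
Project onto $\mathbb R^2$ so that $\w(0)$ and $\w'(0)$ remain independent. For small $t$, the critical points are exactly those with $s_1=s_2$. For the words $\pm(1,-1,1)$ and $\pm(1,0,1)$, their values are $\pm\G(t)$. The critical value $\z_0=2\G(t/2)-\G(t)$ of $(1,0,-1)$ differs from both. On the diagonal, the words $\pm(1,0,-1)$ have weights of the sign of $K(0)=R'(0)^2-R''(0)<0$. Lemmas~\ref{lem:fold} and~\ref{lem:lin} apply.
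\end{proof}

\subsection{Proof of Theorem~\ref{thm:fhn}}\label{app:fhn}

The exponential case is contained in Theorem~\ref{thm:all}. Assume that $K\not\equiv0$.

\emph{Step 1: choice of the initial state.} Let $\mathbf Y(s)=D\boldsymbol\Phi_s(\x_0)$. Then $\w=\mathbf Y^{-1}(0,1)^\top$ and $\w'=\mathbf Y^{-1}(1,\epsilon\beta)^\top$, so $\det(\w,\w')\ne0$. For $\x_0$ near $\x^*$ and small $s$, let $q(s)$ be the time at which $\w$ has turned through the angle $\pi$ from $\w(s)$. It is smooth in $s$ and $\x_0$, and $q'>0$. Define $u=q(0)$, and define $\chi(s)>0$ by
\[
q'(s)\,\w(q(s))=-\chi(s)\,\w(s).
\]
The time $u$ is the first positive zero of $Y_{12}$.

At $\x_0=\x^*$ we have $\mathbf Y=e^{s\J}$, where $\J$ is the Jacobian at the equilibrium, and $Y_{12}=-e^{-\mu s}\sin(\omega s)/\omega$. Hence $u=u_*\triangleq\pi/\omega$ is a simple zero, and $\chi=e^{\mu\pi/\omega}\ne1$.

We show that $u$ is not locally constant in $\x_0$. Under a displacement $\delta\x_0$ from $\x^*$, variation of constants gives
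\[
\delta Y_{12}(u_*)=-2x_1^*\int_0^{u_*}\big(e^{(u_*-s)\J}\big)_{11}\;\delta x_1(s)\;\big(e^{s\J}\big)_{12}\dd s .
\]
Here $\delta x_1(s)=(e^{s\J}\delta\x_0)_1$ can be any linear combination of $e^{-\mu s}\cos\omega s$ and $e^{-\mu s}\sin\omega s$. Choose $\delta x_1(s)=e^{-2\mu s}(e^{(u_*-s)\J})_{11}$. The integrand then has one sign, so $\delta Y_{12}(u_*)\ne0$.

The values of $u$ near $\x^*$ therefore fill an interval. Since $K$ is analytic, we can fix $\x_0$ arbitrarily close to $\x^*$ with $K(u)\ne0$ and $\chi(0)\ne1$.

\emph{Step 2: the critical values.} Let $t=q(\eta)$ with $\eta>0$ small. The critical points are the diagonal and the arc $\{(s,q(s)):0\le s\le\eta\}$. On this arc, the four words $(c_0,0,c_2)$ trace the curves
\[
\z_{c_0,c_2}(s)=c_0\G(s)+c_2\big[\G(t)-\G(q(s))\big],\qquad \z_{c_0,c_2}'(s)=\big(c_0+c_2\chi(s)\big)\w(s)\ne0.
\]
These lie within $O(\eta)$ of the origin.

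All other critical values stay away from the origin as $\eta\to0$. Indeed, the diagonal values have the form $\pm(2\G(s)-\G(t))$ with $0\le s\le t$, and the words $\pm(1,-1,1)$ take the values $\mp\G(u)+O(\eta)$ on the arc. It suffices to check that $2\G(s)-\G(u)\ne0$ for $0\le s\le u$. This follows from
\[
\det\big(2\G(s)-\G(u),\w(s)\big)=\int_0^u\operatorname{sgn}(s-r)\det\big(\w(r),\w(s)\big)\dd r,
\]
whose integrand has one strict sign except at finitely many points.

\emph{Step 3: separation.} Let $c_*=\operatorname{sgn}K(u)$. The words $\pm(1,0,c_*)$ have negative weight on the arc. We claim that some point of $\z=\z_{1,c_*}$, with parameter in $(0,\eta)$, lies on neither $\z_{1,-c_*}$ nor $\z_{-1,c_*}$.

Otherwise one of these two curves, say $\tilde\z$, satisfies $\z(s_j)=\tilde\z(r_j)$ for distinct $s_j\to s=\eta/2$ and some $r_j\to r\in[0,\eta]$. Both curves are regular, so they have the same tangent line at $\z(s)=\tilde\z(r)$. Thus $\w(s)\parallel\w(r)$, which forces $r=s$. But $\z(s)-\tilde\z(s)$ equals $2c_*[\G(t)-\G(q(s))]$ or $2\G(s)$, and neither vanishes for small $\eta$. This proves the claim.

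The point so obtained satisfies the hypothesis of Lemma~\ref{lem:fold}. By Lemma~\ref{lem:lin}, the closure fails at time $t$. \qed

\subsection{Proof of Theorem~\ref{thm:int}}\label{app:int}

The Laplace transform of $R$ satisfies $1/\hat R(z)=z+12+5/(z+6)$. Hence $\gamma=12$ and $\tilde K\equiv5$. In \eqref{weight}, a flip contributes the factor $6$, a pause between opposite letters $5/2$, and a pause between equal letters $-5/2$. The final state depends on the path only through $\int c$ and $\int e^{\mu s}c$. We remove the negative pauses while preserving these two integrals.

Define $\vartheta(\ell)\in(0,\ell)$ by $e^{\mu\vartheta(\ell)}=(1+e^{\mu\ell})/2$. Consider a pause of length $2\ell$ between two letters equal to $c_*$. Replace it by the values $c_*$, $-c_*$, $c_*$, held for the times $\vartheta(\ell)$, $\ell$, $\ell-\vartheta(\ell)$. Both integrals are unchanged, because
\[
\int_0^{2\ell}e^{\mu s}\dd s=2\int_{\vartheta(\ell)}^{\vartheta(\ell)+\ell}e^{\mu s}\dd s.
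\]
The two switching times are transformed with Jacobian $1/2$. Apply this replacement to all negative pauses. By Lemma~\ref{lem:path}, it suffices to show that the image of $\mathbb Q_t$ is nonnegative.

Fix a path without negative pauses, with segment lengths $\ell_0,\dots,\ell_l$. Its preimages correspond to the sets $V\subset\{1,\dots,l-1\}$ with the following properties.
\begin{itemize}
\item Each $j\in V$ has $c_{j-1}=c_{j+1}=-c_j\ne0$.
\item No two elements of $V$ are adjacent.
\item All lengths remain positive when, for each $j\in V$, we subtract $\vartheta(\ell_j)$ from $\ell_{j-1}$ and $\ell_j-\vartheta(\ell_j)$ from $\ell_{j+1}$.
\end{itemize}
Each element of $V$ changes the density by the factor $2\cdot(-5/2)/6^2=-5/36$. The image density at our path is therefore its own positive weight times $\sum_V(-5/36)^{|V|}$.

The conditions on $V$ forbid certain single elements, all pairs at distance one, and certain pairs at distance two. The sum is thus an independence polynomial, which we bound by the induction used for the Lov\'asz local lemma \cite{shearer}. Let $P_j$ be the sum over admissible $V\subset\{1,\dots,j\}$, with $P_j=1$ for $j\le0$. Separating the sets that contain $j$ shows that $P_j$ equals one of
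\[
P_{j-1},\qquad P_{j-1}-\tfrac5{36}P_{j-2},\qquad P_{j-1}-\tfrac5{36}P_{j-3}.
\]
Suppose that $P_i\ge\frac23P_{i-1}>0$ for all $i<j$. Then $P_{j-2}$ and $P_{j-3}$ are at most $\frac94P_{j-1}$, and
\[
P_j\ge\big(1-\tfrac5{36}\cdot\tfrac94\big)P_{j-1}=\tfrac{11}{16}P_{j-1}\ge\tfrac23P_{j-1}.
\]
Hence every $P_j$ is positive. \qed

\end{document}
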